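\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Val}{\operatorname{Val}(A)}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\xs}{x^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Break the Tie, Keep the Change:\\ A Short Proof of the Alternating Trap Against FTRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Vlatakis-Gkaragkounis proved that, with high probability in a random $n\times m$ zero-sum game, an optimizer who alternates between two strategies for $T$ rounds earns a surplus of $\Omega(\eta T/\mathrm{poly}(n,m))$ against a \emph{Follow-the-Regularized-Leader (FTRL)} learner with step size $\eta$. Their proof differentiates the learner's optimality conditions along a path between consecutive iterates and bounds a curvature-weighted variance. We give an elementary proof that only compares values of the learner's objective. Every second round, two of her actions are tied for the lead. The optimizer breaks the tie, and a single test point shows what this costs her. Under the same hypotheses and with the same probability, the bound improves by a factor of order $n^2$. A short supplement obtains the original bound from one periodic sequence, for all horizons $T\ge1$ at once.
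\end{abstract}

\section{Introduction}

A no-regret algorithm protects its user against every opponent. It is also predictable, and an opponent who knows the update rule can plan against it. In auctions and general-sum games, such planning can be worth an amount linear in the horizon \cite{BMSW18,DSS19}. In zero-sum games, the \emph{surplus} over the minimax value is capped by the learner's regret, which for FTRL is $O(1/\eta+\eta T)$.

\paragraph{The Alternating Trap.}
Assos, Dagan and Daskalakis \cite{ADD24} showed how to collect the $\eta T$ term from Multiplicative Weights: write a max-min strategy as the midpoint of two strategies, and play these in turn. Su and Vlatakis-Gkaragkounis \cite{SV26a} extended this to all strongly convex separable regularizers and quantified it for random games. Their main theorem \cite[Theorem~4.3]{SV26a} states that, with high probability, the optimizer's total reward satisfies
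\begin{equation}\label{eq:star}
\boxed{\;\Rew_T\;\ge\;T\,\Val+\frac{\eta T}{2M(nm)^6}\;}\tag{$\star$}
\end{equation}
where $M$ bounds the curvature of the regularizer away from the boundary.

\paragraph{The Cost of Tracking the Learner.}
For a general regularizer the learner's next strategy has no closed form, so the proof in \cite{SV26a} follows it along a continuous path. It shows that the path is differentiable almost everywhere, differentiates the KKT system, identifies the result as a weighted variance, reduces the variance to two coordinates, and proves that those coordinates stay away from the boundary on the whole path. This suggests a question:
\begin{center}
\emph{Can we show that the learner pays for reacting late\\ without working out how she reacts?}
\end{center}
We can. Her next strategy minimizes her next objective, so it is at least as good as any point we name. It suffices to name one point that improves on her current strategy.

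\subsection{Our Contributions}

\noindent\textbf{1. A Proof by One Test Point.}
All of the path analysis above is replaced by Lemma~\ref{lem:tie}, which moves a little mass between two tied actions and applies Taylor's theorem in one variable. The proof uses no conjugates, no multipliers and no regularity of the learner's response. It covers every case proved in \cite[Theorem~4.3]{SV26a}, with $3n^4m^6$ in place of $2(nm)^6$. (Theorem~\ref{thm:main})

\medskip
\noindent\textbf{2. One Sequence for Every Horizon.}
The bound \eqref{eq:star} is stated in \cite{SV26a} for every horizon. The proof there changes the last move when $T$ is odd, and gives no surplus at $T=1$. With the same tools we prove the statement in its literal form: a single strictly alternating sequence satisfies \eqref{eq:star} for all $T\ge1$. (Theorem~\ref{thm:all})

\section{Preliminaries}\label{sec:prelim}

Let $A\in[-1,1]^{n\times m}$ and let $\Delta^n,\Delta^m$ be the probability simplices. In round $t=0,1,\dots$ the optimizer plays $x_t\in\Delta^n$, the learner plays $y_t\in\Delta^m$, and she pays him $x_t^\top Ay_t$. We write
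\[
\Rew_T=\sum_{t<T}x_t^\top Ay_t,\qquad \Val=\max_{x\in\Delta^n}\min_{y\in\Delta^m}x^\top Ay .
\]
A strategy $\xs$ attaining the maximum is \emph{max-min}. A \emph{best response} to $x$ is a column $j$ minimizing $x^\top Ae_j$. The uniform distribution on columns is $u$. We assume $n,m\ge2$, since otherwise the probability bound in the theorems is vacuous.

\paragraph{$\blacktriangleright$ The Learner.}
Her regularizer is separable: $h(y)=\sum_j\theta(y_j)$, where $\theta\colon[0,1]\to\mathbb R$ is continuous, strictly convex, and twice differentiable on $(0,1)$. She plays the unique minimizer $y_t$ over $\Delta^m$ of
\begin{equation}\tag{FTRL}
F_t(y)=\ip{Z_t,y}+\frac{h(y)}{\eta},\qquad Z_t=\sum_{\tau<t}A^\top x_\tau .
\end{equation}
The following hypotheses are those of \cite{SV26a}, and are in force throughout. Fix $\delta\in(0,1/m)$ and put
\[
\rho=\frac1m-\delta,\qquad M=\sup_{a\in[\delta,1-\delta]}\theta''(a)\in(0,\infty).
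\]
The regularizer is $\alpha$-strongly convex on $\Delta^m$ for a norm $\norm\cdot$ with dual $\norm\cdot_*$, and
\begin{equation}\label{eq:step}
0<\eta\le\frac{\alpha\rho}{cL},\qquad\text{where}\quad
c=\sup_{\xi\ne0}\frac{\norm\xi_\infty}{\norm\xi},\quad
L=\sup_{\sigma\in[-1,1]^m}\norm\sigma_* .
\end{equation}

We record what these hypotheses give. If $a\in[1/m,1/2]$ and $\eps\in[0,\rho]$, then $a\pm\eps\in[\delta,1-\delta]$, so by Taylor's theorem
\begin{equation}\label{eq:taylor}
\theta(a+\eps)+\theta(a-\eps)-2\theta(a)\le M\eps^2 .
\end{equation}
Next, $\nabla h(u)$ has equal coordinates, so strong convexity at $u$ reads $h(y)-h(u)\ge\frac\alpha2\norm{y-u}^2$. Since $\norm\xi_\infty\le c\norm\xi$ and $\norm\xi_1=\ip{\operatorname{sign}\xi,\xi}\le L\norm\xi$, condition \eqref{eq:step} yields
\begin{equation}\label{eq:growth}
\frac{h(y)-h(u)}{\eta}\ge\frac{\norm{y-u}_\infty\,\norm{y-u}_1}{2\rho}\qquad(y\in\Delta^m).
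\end{equation}
At $y=u+\rho(e_1-e_2)$ the right side equals $\rho$, and the left side is at most $M\rho^2/\eta$ by \eqref{eq:taylor}. Hence
\begin{equation}\label{eq:eta}
\eta\le M\rho .
\end{equation}

\paragraph{$\blacktriangleright$ The Optimizer.}
He knows $A$ and uses the schedule of \cite[Appendix~F]{SV26a}.

\begin{definition}[Alternating Trap]\label{def:trap}
A \textbf{split} is a pair $x',x''\in\Delta^n$ whose midpoint is a max-min strategy $\xs$. Its \textbf{alternating trap} plays $x'$ in even rounds and $x''$ in odd rounds, except that it plays $\xs$ in the unpaired last round when $T$ is odd.
\end{definition}

\section{Our Toolbox}

\subsection{The Reward as a Telescoping Sum}

Define the learner's \emph{lag} in round $t$ by
\[
D_t=F_{t+1}(y_t)-\min_{y\in\Delta^m}F_{t+1}(y)\;\ge\;0 .
\]
It measures how far her strategy is from optimal once the loss of that round is counted. The following identity is standard (see Appendix~\ref{app:related}).

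\begin{lemma}[Reward Identity]\label{lem:tel}
For any play of the optimizer, $\;\Rew_T=F_T(y_T)-F_0(y_0)+\sum_{t<T}D_t$.
\end{lemma}

\begin{proof}
Sum $x_t^\top Ay_t=F_{t+1}(y_t)-F_t(y_t)=D_t+F_{t+1}(y_{t+1})-F_t(y_t)$ over $t<T$.
\end{proof}

\subsection{The Price of a Broken Tie}

\begin{lemma}[Tie Breaking]\label{lem:tie}
Suppose that $Z_t$ attains its smallest value at two distinct columns $i,j$, and that $|x_t^\top A(e_i-e_j)|\ge d\ge0$. Then $D_t\ge\eta d^2/(4M)$.
\end{lemma}

\begin{proof}
Let $p=y_t$. If $p_k>p_i$ for some $k$, exchanging these two coordinates preserves $h$ and does not increase $\ip{Z_t,\cdot}$, which contradicts the uniqueness of the minimizer. So $p_i$ is a largest coordinate of $p$, and so is $p_j$. Thus $p_i=p_j=a$ with $a\in[1/m,1/2]$.

Label the two columns so that $x_t^\top A(e_i-e_j)\ge d$. For $\eps\in[0,\rho]$, the test point $q=p-\eps(e_i-e_j)$ lies in $\Delta^m$, and $\ip{Z_t,q}=\ip{Z_t,p}$ because of the tie. By \eqref{eq:taylor},
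\begin{equation}\label{eq:test}
D_t\;\ge\;F_{t+1}(p)-F_{t+1}(q)\;\ge\;\eps d-\frac{\theta(a+\eps)+\theta(a-\eps)-2\theta(a)}{\eta}\;\ge\;\eps d-\frac{M\eps^2}{\eta}.
\end{equation}
Take $\eps=\eta d/(2M)$, which is at most $\rho$ by \eqref{eq:eta} and $d\le2$.
\end{proof}

\section{Main Results}

\subsection{Active Extraction: The Short Proof}

\begin{theorem}[Alternating Trap]\label{thm:main}
Let the entries of $A$ be independent and uniform on $[-1,1]$, and let $h,M,\eta$ be as in Section~\ref{sec:prelim}. With probability at least
\begin{equation}\label{eq:prob}
1-\frac{n!\,m!}{(n+m-1)!}-\frac1{nm},
\end{equation}
there is a split whose alternating trap satisfies, for every $T\ge2$,
\[
\Rew_T-T\,\Val\;\ge\;\frac{\eta T}{3Mn^4m^6}\;\ge\;\frac{\eta T}{2M(nm)^6}.
\]
\end{theorem}

\begin{remark}
Alternating around a max-min strategy is the idea of \cite[Proposition~11]{ADD24}. The two events in Step~1 and the conclusion of Step~2 come from \cite[Appendix~F]{SV26a}, and the saddle-point probability is due to Goldman \cite{Gol57}. We prove them here to keep the argument self-contained. What differs from \cite{SV26a} is the split in Step~3 and the use of Lemma~\ref{lem:tie}.
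\end{remark}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Put $\gamma=2/(n^2m^3)$. We may assume that the entries of $A$ are distinct, as this holds almost surely.

\paragraph{Step 1: Two union bounds.}
Call an entry a \emph{saddle} if it is the largest in its column and the smallest in its row. For a given entry, this happens for $(n-1)!\,(m-1)!$ of the $(n+m-1)!$ equally likely orderings of the entries in its row and column. So a saddle exists with probability at most $n!\,m!/(n+m-1)!$.

Two given entries differ by less than $\gamma$ with probability at most $\gamma$. So some row contains two such entries with probability at most
\begin{equation}\label{eq:gap}
n\binom m2\gamma=\frac1{nm}-\frac1{nm^2}.
\end{equation}
With probability at least \eqref{eq:prob}, neither event occurs. Fix such an $A$ and a max-min strategy $\xs$.

\paragraph{Step 2: Find a tie.}
Suppose that $\xs$ had only one best response $j$. Then $\min_yx^\top Ay=x^\top Ae_j$ for all $x$ near $\xs$, so $\xs$ would be a local, hence global, maximizer of the linear function $x^\top Ae_j$ on $\Delta^n$. Thus $\xs=e_k$, where $A_{kj}$ is the largest entry of column $j$. Since $j$ is a best response to $e_k$, this entry would be a saddle. Therefore $\xs$ has two best responses $i\ne j$.

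\paragraph{Step 3: Break it.}
Every coordinate of $b=A(e_i-e_j)$ has absolute value at least $\gamma$. After exchanging $i$ and $j$ if necessary, the rows $k$ with $b_k\ge\gamma$ carry at least half of the mass of $\xs$. Let $x'$ be $\xs$ conditioned on these rows. Then $\ip{x',b}\ge\gamma$. Also $x'\le2\xs$ coordinatewise, so $x''=2\xs-x'$ lies in $\Delta^n$ and $(x',x'')$ is a split.

\paragraph{Step 4: Add up.}
After $s$ pairs of rounds, $Z_{2s}=2sA^\top\xs$, which is smallest at both $i$ and $j$. So Lemma~\ref{lem:tie} applies with $d=\gamma$ to the first round of every pair. Moreover, as $y_0$ minimizes $F_0$,
\[
F_{2s}(y_{2s})-F_0(y_0)\;\ge\;F_{2s}(y_{2s})-F_0(y_{2s})\;=\;2s\,\ip{\xs,Ay_{2s}}\;\ge\;2s\,\Val .
\]
Lemma~\ref{lem:tel} now gives $\Rew_{2s}\ge2s\,\Val+s\,\eta\gamma^2/(4M)$. An unpaired last round pays at least $\Val$, so
\[
\Rew_T\;\ge\;T\,\Val+\Bigl\lfloor\frac T2\Bigr\rfloor\frac{\eta}{Mn^4m^6}.
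\]
Finally, $\lfloor T/2\rfloor\ge T/3$ for $T\ge2$, and $3\le2n^2$. \qed

\begin{remark}[Arbitrary Step Sizes]\label{rem:steps}
Strong convexity and \eqref{eq:step} served only to ensure $\eps\le\rho$ in \eqref{eq:test}. Without them, take $\eps=\min\{\eta\gamma/(2M),\rho\}$. On the same event, the same trap then earns a surplus of at least $\lfloor T/2\rfloor\min\{\eta\gamma^2/(4M),\,\gamma\rho/2\}$ for every $\eta>0$.
\end{remark}

\subsection{Anytime Extraction: One Sequence for Every Horizon}\label{sec:all}

At $T=1$, the schedule in Definition~\ref{def:trap} plays only $\xs$. This earns no surplus when, for example, $m=2$ and there is no saddle. To reach every horizon we drop the special last move.

\begin{theorem}[Every Horizon]\label{thm:all}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least \eqref{eq:prob}, there is a split such that the sequence $x',x'',x',x'',\dots$ satisfies \eqref{eq:star} for all $T\ge1$ simultaneously.
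\end{theorem}

Only the unpaired round needs a new argument. We choose a split for which $x'$ is profitable against the uniform distribution. The learner may drift away from uniform, but the term $F_T(y_T)-F_0(y_0)$ in Lemma~\ref{lem:tel} pays for that drift. The full proof is in Appendix~\ref{app:all}.

\paragraph{Epilogue.}
The trap rests on two properties of the regularizer. Symmetry makes the learner give equal and substantial weight to her tied leaders. Bounded curvature makes it cheap to shift weight between them, so failing to shift in time costs her order $\eta$ in every pair of rounds.

\appendix

\section{Limitations}

We reprove the alternating-trap theorem of \cite{SV26a}. We do not revisit that paper's fixed-strategy bounds or its price of best response. Lemma~\ref{lem:tie} needs exact ties, so it does not directly cover noisy or bandit feedback. We do not claim that the dependence on $n$ and $m$ is optimal.

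\section{Related Work}\label{app:related}

\paragraph{Regret Identities and Lower Bounds.}
Lemma~\ref{lem:tel} is an equality form of the be-the-leader argument \cite{KV05}; see \cite{McM17} and \cite[Chapter~7]{Ora19}. Written with conjugates, it is the reward decomposition of \cite[Theorem~3.3]{SV26a}, and $D_t$ is the Bregman term there. Gofer and Mansour \cite{GM16} derive regret lower bounds for FTRL from second-order properties of its potential. Guzm\'an, Mehta and Mortazavi \cite{GMM21} obtain best-case lower bounds by comparing values of the regularized objective, which for a fixed regularizer amounts to $D_t\ge0$. Inequality \eqref{eq:test} is the textbook descent estimate of smooth optimization, applied along $e_i-e_j$. Our observation is that at a tie this estimate suffices: the history cancels, and symmetry locates the two coordinates involved.

\paragraph{Technical Comparison with \cite{SV26a}.}
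Steps~3 and~4 of their proof bound $\ip{A^\top x',\,y_{2s}-y_{2s+1}}$ from below. They use the duality between strong convexity and smoothness, Rademacher's theorem, the differentiated KKT conditions, the law of total variance, and a stability estimate along the path. Lemma~\ref{lem:tie} needs none of these, and it does not matter whether $y_{2s+1}$ lies on the boundary. For a payoff gap $d$, their argument gives $\eta d^2/(2M)$ per pair of rounds, twice what ours gives. Our split more than makes up for this, since it has gap at least $\gamma$ where theirs guarantees $\gamma/n$.

\paragraph{Later Work on Active Surplus.}
The same authors recover the $\eta T$ rate with pure actions in \cite{SV26b}, using rounding, derandomization and the random-game estimates of \cite{SV26a}. In \cite[Section~4.3]{SV26c} they treat alternating play under noisy scores and decaying step sizes, again through interpolation and a curvature-weighted variance. Our results do not subsume either extension.

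\section{Details Omitted from Section~\ref{sec:all} (Every Horizon)}\label{app:all}

We prove Theorem~\ref{thm:all}. Keep Steps~1 and~2 of the proof of Theorem~\ref{thm:main}, with their $\gamma,\xs,i,j$. Put
\[
d=\frac\gamma n=\frac{2}{(nm)^3},\qquad C=\frac1{2M(nm)^6}=\frac{d^2}{8M}.
\]

\paragraph{Step 1: Separate the row means.}
Let $r=Au$. For $k\ne\ell$, conditioning on all entries except $A_{k1}$ shows that $|r_k-r_\ell|<d$ has probability at most $md$. So all row means are at least $d$ apart, except with probability at most $\binom n2md\le1/(nm^2)$. By \eqref{eq:gap}, we may assume this as well and still have success probability at least \eqref{eq:prob}.

\paragraph{Step 2: A split on two rows.}
Let $\ell$ be a row on which $\xs$ is largest, and label $i,j$ so that $b=A(e_i-e_j)$ has $b_\ell<0$. Since $\ip{\xs,b}=0$ and $|b_k|\ge\gamma$ for all $k$,
\[
\sum_{k:\,b_k>0}\xs_k(b_k-b_\ell)=\sum_{k:\,b_k<0}\xs_k|b_k|+\sum_{k:\,b_k>0}\xs_k|b_\ell|\;\ge\;\gamma .
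\]
So some row $k$ with $b_k>0$ has $\xs_k(b_k-b_\ell)\ge d$. Let $\lambda=d/(b_k-b_\ell)$. Then $\lambda\le\xs_k\le\xs_\ell$, and $2\gamma\le b_k-b_\ell\le4$ gives $d/4\le\lambda\le1/(2n)\le1/4$.

Let $z=\pm\lambda(e_k-e_\ell)$, with the sign chosen so that $\ip{z,r}\ge0$. Then $x'=\xs+z$ and $x''=\xs-z$ form a split. With $w=A^\top z$, we have
\begin{equation}\label{eq:w}
|\ip{x',b}|=d,\qquad \norm w_\infty\le2\lambda\le\frac12,\qquad \ip{w,u}=\lambda|r_k-r_\ell|\ge\frac{d^2}4\ge\eta C,
\end{equation}
where the last inequality holds because $\eta\le M$ by \eqref{eq:eta}.

\paragraph{Step 3: Even horizons.}
Fix $s\ge0$. Let $p=y_{2s}$, let $g=2s\,(A^\top\xs-\Val\mathbf 1)$, which is a nonnegative vector, and note that $y_0=u$ by \eqref{eq:growth}. Put
\[
\Lambda=F_{2s}(p)-F_0(u)-2s\,\Val=\ip{g,p}+\frac{h(p)-h(u)}{\eta}\;\ge\;0 .
\]
By Lemma~\ref{lem:tie}, each even round has lag at least $\eta d^2/(4M)=2\eta C$. Lemma~\ref{lem:tel} therefore gives
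\begin{equation}\label{eq:even}
\Rew_{2s}\;\ge\;2s\,(\Val+\eta C)+\Lambda ,
\end{equation}
which proves \eqref{eq:star} for $T=2s$.

\paragraph{Step 4: Odd horizons.}
We claim that $\Lambda\ge\frac12\norm{p-u}_1$. Let $\beta=m\norm{p-u}_\infty$. By \eqref{eq:growth} and $\rho\le1/m$,
\[
\Lambda\;\ge\;\ip{g,p}+\tfrac\beta2\norm{p-u}_1 .
\]
This proves the claim if $\beta=0$ or $\beta\ge1$. Suppose $0<\beta<1$. We have $p\ge(1-\beta)u$ coordinatewise, and $F_{2s}(p)\le F_{2s}(u)$ says that $\Lambda\le\ip{g,u}$. Hence $\ip{g,p}\ge(1-\beta)\Lambda$. Substituting this above gives $\beta\Lambda\ge\frac\beta2\norm{p-u}_1$, as claimed.

By the claim and \eqref{eq:w}, round $2s$ pays
\[
\ip{x',Ap}\;\ge\;\Val+\ip{w,p}\;\ge\;\Val+\ip{w,u}-\tfrac12\norm{p-u}_1\;\ge\;\Val+\eta C-\Lambda .
\]
Adding this to \eqref{eq:even} proves \eqref{eq:star} for $T=2s+1$, including $T=1$. \qed

\end{document}
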